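# MIN-FLUIDITY IN EUCLIDEAN SPACE: TIGHT STRONG-QUERY BOUNDS AT A FIXED CORRUPTION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the α-weak-strong oracle model, exact distances are expensive, while cheap distances are distorted by a factor of at most α and corrupted with probability at most $p$. Recent work shows that approximating the closest pair of an $n$-point metric takes $\Omega(n^2)$ strong queries, using an instance of Euclidean dimension $n-1$. We determine how much of this bound survives in $\mathbb R^d$, when the points are accessible only through the oracles.

Fix $p\in(0,\frac12)$ and let $d_0(p)\le d\le n$. For every $\alpha>1$ and every approximation factor, closest pair has strong-query complexity $\Theta(nd)$, so the weak oracle saves at most a constant factor. For $\alpha=1$ the complexity is $\Theta(d^2)$, independent of $n$. In this case $O(d^2)$ strong queries recover all distances exactly with probability $0.99$, with no general-position assumption. That algorithm is not computationally efficient, and we also give a polynomial-time one using $O(d^2\log n)$ strong queries. The lower bound hides the baseline metric as well as the planted pair. The upper bound rests on a counting lemma for the cuts of a random flat that loses no logarithmic factor in $n$ or $d$.

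## 1 INTRODUCTION

Many similarity measures in machine learning are Euclidean distances between representations that an algorithm cannot inspect. Near-duplicate detection and single-linkage clustering depend on the smallest of these distances. When accurate comparisons are costly, one would like a cheaper and less reliable comparator to do most of the work.

Bateni et al. (2024) model the cheap comparator by random corruption, and Xu et al. (2024) model it by bounded distortion. The *α-weak-strong oracle* (α-WSO) model studied by Anonymous (2027) allows both:

- A **strong oracle** $\mathcal{SO}$ reports the true distance of a pair.
- A **weak oracle** $\mathcal{WO}_\alpha$ reports it within a factor $\alpha\ge1$, unless the pair is corrupted. Pairs are corrupted independently with probability at most $p<\frac12$, and an adversary chooses the responses on them.

Anonymous (2027) shows that closest pair and exact minimum spanning tree require $\Omega(n^2)$ strong queries, and calls this behavior *Min-Fluidity*. The proof shortens one edge of a regular simplex on $n$ vertices. In lower dimension, distances are not so free to change. Trilateration recovers any $n$ points in $\mathbb R^d$ from $n(d+1)$ strong queries, with no weak oracle at all.

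Low dimension does not remove the difficulty entirely. If all but two points lie on a hyperplane, reflecting one of the two changes their mutual distance and nothing else (Girão et al., 2024). The other weak responses say nothing about that distance, and a point set can contain many nested degeneracies of this kind.

> *How far does Min-Fluidity extend to low-dimensional Euclidean space? When can a weak oracle improve on trilateration?*

## 2 OUR CONTRIBUTIONS

We answer both questions up to constant factors for every fixed $p\in(0,\frac12)$. Algorithms know $d$ but see no coordinates. Section B gives the formal setting.

We first show that any amount of distortion makes trilateration optimal.

**Theorem 2.1** (Informal lower bound; Theorem 4.4 and Corollary 5.1). *Fix $p\in(0,\frac12)$, $\alpha>1$ and $c\ge1$. For $2\le d\le n$ and $n$ sufficiently large, a $c$-approximation to the closest pair in $\mathbb R^d$ with success probability $\frac23$ requires $\Omega(nd)$ strong queries.*

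The case $d=n$ recovers the quadratic bound. Our instance stacks $\Theta(n/d)$ copies of a simplex and assigns points to their vertices at random. Each point could be checked with one well-chosen query, but finding that query takes $\Omega(d)$ attempts. The certificate-overlap framework of Anonymous (2027) fixes a known baseline, and on our metrics such an argument gives at most $O(n+d^2)$.

Without distortion, the dependence on $n$ disappears for every objective at once.

**Theorem 2.2** (Informal exact recovery; Theorems 3.4 and 3.5). *Fix $p<\frac12$ and let $\alpha=1$. For every $n$-point subset of $\mathbb R^d$, an algorithm with unrestricted running time recovers all distances with probability $0.99$ using $O(d^2)$ strong queries. For rational squared distances and responses, a polynomial-time algorithm does so using $O(d^2\log n)$.*

The first bound is optimal even for approximate closest pair. Thus corruption alone costs $\Theta(d^2)$ strong queries. Distortion alone permits an $\alpha^2$-approximation with none, by taking the smallest weak response. Together they cost $\Theta(nd)$.

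Our bounds also describe how the first regime turns into the last as corruption grows.

**Theorem 2.3** (Informal noise dependence; Corollary 5.2). *Let $\alpha=1$, $p\in[\frac13,\frac12)$ and $d_0\le d\le n$, where $d_0$ is an absolute constant. Approximate closest pair has strong-query complexity $\min\{nd,\ d^2/(1-2p)^2\}$, up to a factor $O(\log^3\frac{2}{1-2p})$.*

For fixed $p$, the $\Omega(d^2)$ lower bound is essentially the earlier contraction bound applied to a $d$-point simplex. The upper bounds and the other closest-pair lower bounds are, to our knowledge, new. The closest precedent is the work of Mazumdar and Saha (2017) on clustering with side information, discussed in Section A.

## 3 EUCLIDEAN RIGIDITY

Throughout this section $\alpha=1$, $r:=d+1$ and $\gamma:=1-2p$. We locate the points $x_1,\dots,x_n$ in order and write $L_i:=\{x_1,\dots,x_{i-1}\}$. Any point can be located with $r$ strong queries by trilateration (Section B), but we can afford this only $O(d)$ times.

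### 3.1 Cuts of a Random Flat

A *flat* of a finite set $L\subset\mathbb R^d$ is a subset $F$ with $F=L\cap\operatorname{aff}F$, where $\operatorname{aff}$ denotes the affine hull. The rank of a set is $\operatorname{rk}F:=1+\dim\operatorname{aff}F$. The empty set is a flat of rank $0$.

**Definition 3.1** (Cuts). *A* cut *of a flat $F$ is a set $C\subseteq F$ such that $F\setminus C$ is a flat of rank $\operatorname{rk}F-1$. Let $\mathcal C(F)$ be the set of cuts. For a point $v$, let $\mathcal C(F,v)$ consist of the cuts with $v\in\operatorname{aff}F\setminus\operatorname{aff}(F\setminus C)$.*

Cuts are the cocircuits of the affine matroid on $F$, and they play the role of certifying sets. If $y$ is the point being located, we say that $C$ *refutes* a guess $v$ when $\|v-z\|\ne\|y-z\|$ for every $z\in C$.

**Lemma 3.2** (Refuting cut). *If $v\in\operatorname{aff}F$ and $v\ne y$, then some cut in $\mathcal C(F,v)$ refutes $v$.*

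A small cut is easily corrupted, so we want anchors with few small cuts. We also want their affine hull to contain the next point. A random flat meets both requirements. For $0<\rho\le\frac14$ and $\theta:=1-2\rho$, define a distribution on the flats of $L$ and two weighted counts by

$$\mu_L(F)\propto\rho^{\operatorname{rk}F}\theta^{|L\setminus F|},\qquad W(F):=\sum_{C\in\mathcal C(F)}|C|\,\theta^{|C|},\qquad W(F,y):=\sum_{C\in\mathcal C(F,y)}\theta^{|C|}.$$

**Lemma 3.3** (Random flat). *Let $x_1,\dots,x_n\in\mathbb R^d$ be distinct. For $F\sim\mu_{L_i}$, put $u_i:=\Pr[x_i\notin\operatorname{aff}F]$. Then*

*(i) $\sum_i u_i\le r\ln(1/\rho)/\rho$;*

*(ii) $\mathbb E\,W(F,x_i)\le\rho u_i$ for every $i$;*

*(iii) $\mathbb E\,W(F)\le r\ln(1/\rho)$ for every $i$.*

None of these bounds depends on $n$ or on the order of the points.

### 3.2 A Query-Optimal Algorithm

For a failure probability $\delta\in(0,1)$, set

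$$\kappa:=4+\Big\lceil\log_r\frac{32}{\gamma^2\delta}\Big\rceil,\qquad\lambda:=\frac\gamma\kappa,\qquad\rho:=\frac{\gamma^2}{8\kappa},\qquad T:=2r\ln\frac1\rho.$$

While locating $y$, say that an anchor $z$ *agrees* with a guess $v$ if $\mathcal{WO}_1(y,z)=\|v-z\|$. If $a_+$ anchors of a cut $C$ agree with $v$ and $a_-$ do not, define

$$S(v,C):=e^{\lambda(a_+-a_-)},\qquad\Phi(v):=\sum_{C\in\mathcal C(F,v)}\frac{|C|}{S(v,C)}.$$

Thus $\Phi(v)$ is small when the weak oracle supports $v$ on all of its cuts. It takes finitely many values, so the minimum in Algorithm 1 is attained.

**Algorithm 1** Random-Flat algorithm

For $i=1,\dots,n$, locate $y=x_i$ as follows.

1. Draw $F\sim\mu_{L_i}$ conditioned on $W(F)\le T$.
2. Among the points of $\operatorname{aff}F$ consistent with all strong answers about $y$, choose $v$ minimizing $\Phi$. If there is none, go to Step 5.
3. Scan the cuts $C\in\mathcal C(F,v)$ with $S(v,C)\le T$, in nondecreasing order of $S(v,C)$. For each, query $\mathcal{SO}(y,z)$ for all $z\in C$, and return to Step 2 if $C$ refutes $v$. If more than $r$ queries about $y$ would be needed in total, go to Step 5 instead of exceeding $r$.
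4. If no scanned cut refutes $v$, place $y$ at $v$ and proceed to the next point.
5. Locate $y$ by trilateration.

A guess is abandoned only when an entire cut refutes it, even if a single answer has already shown it to be wrong. This lets us charge each wrong guess to a different cut.

**Theorem 3.4** (Exact recovery). *Let $\alpha=1$ and $p<\frac12$. For every set of $n$ points in $\mathbb R^d$, with probability at least $1-\delta$, Algorithm 1 recovers all distances using at most*

$$320\,(d+1)^2\,\frac{\kappa}{\gamma^2}\ln^2\frac{8\kappa}{\gamma^2}$$

*strong queries. This is $O(d^2)$ when $p$ is fixed and $\delta\ge(d+1)^{-O(1)}$.*

Stopping at this budget makes the query bound hold on every execution.

### 3.3 A Polynomial-Time Variant

Algorithm 1 ranges over all flats and cuts, of which there may be exponentially many. At the price of a logarithmic factor, it can be replaced by reweighted $\ell_1$ regression, following Diakonikolas et al. (2021).

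**Theorem 3.5** (Efficient recovery). *Let $\alpha=1$, $p<\frac12$ and $m:=\lceil64\gamma^{-2}\ln(2n^2/\delta)\rceil$. Suppose the squared distances and squared responses are rational. There is a deterministic algorithm that, with probability at least $1-\delta$, recovers all distances in polynomial time using at most $mr^2$ strong queries and $nmr$ weak queries.*

## 4 LOWER BOUNDS FROM HIDDEN BASELINES

### 4.1 The Layered Family

Let $2\le d\le n$ and $b:=\lfloor(d+1)/3\rfloor$. Let $s_1,\dots,s_{3b-1}\in\mathbb R^{d-1}$ be the vertices of a regular simplex of side $1$ centered at the origin. Fix $a\in(0,1)$ and an integer $1\le k\le n/(2b)$. Fix a spacing $B\ge2$, chosen so that $(B-1)^2(\alpha^2-1)\ge1$ if $\alpha>1$.

**Definition 4.1** (Layered family). *Each layer $j\in[k]$ has $b$ red points at height $jB$ and $b$ blue points at height $jB+a$. A point $x$ with height $h$ and* label *$\pi(x)$ is placed at $(h,s_{\pi(x)})$. The remaining $n-2bk$ points are placed at $(-B,0),(-2B,0),\dots$.*

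- *In a* baseline*, the red points of each layer have labels $1,\dots,b$. The blue points of each layer receive uniformly random distinct labels from $\{b+1,\dots,3b-1\}$, independently across layers.*
- *A* candidate *is a pair $e=(x,x')$ with $x$ blue and $x'$ red in the same layer. There are $K:=kb^2$ candidates.*
- *The* planted *labeling $\pi^e$ is obtained from a baseline $\pi$ by giving $x$ the label of $x'$.*

Heights are known to the algorithm. Two labeled points with height difference $h$ are at the *short* distance $h$ if their labels are equal, and at the *long* distance $\sqrt{h^2+1}$ otherwise. Distances to unlabeled points do not depend on labels. Hence a strong query reveals at most whether two labels are equal.

Every baseline has minimum distance $\Delta_{\min}\ge1$. Under $\pi^e$, the pair $e$ has distance $a$, and all other distances are at least $1$.

The weak oracle answers independently across pairs, by three rules.

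1. On a short candidate it reports the short value. On a long candidate it reports the short value with probability $p$, and the long value otherwise.
2. On labeled points in different layers, it always reports the long value if $\alpha>1$. If $\alpha=1$, it reports the wrong one of the two values with probability $p$.
3. On all other pairs, whose distances are the same throughout the family, it reports the truth.

For $\alpha>1$, Rule 2 uses no corruption, because $h\ge B-1$ implies $\sqrt{h^2+1}\le\alpha h$. So the oracle is legal. We assume for the rest of this section that

$$\alpha>1\qquad\text{or}\qquad k-1\le\frac{p^3}{(32\gamma)^2},\quad\text{where }\gamma=1-2p.\tag{1}$$

### 4.2 The Cost of Finding a Certificate

Condition (1) ensures that the weak oracle says little about any one label.

**Lemma 4.2** (Hidden relabeling). *Suppose two labelings differ in short or long status on at most $2(k-1)$ cross-layer pairs. Then the laws of their cross-layer weak responses are within total variation distance $p/32$.*

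Call a blue point $x$ *matched* if the algorithm makes a strong query $\{x,z\}$ with $\pi(z)=\pi(x)$. One such query rules out every planting at $x$, but it is hard to find.

**Lemma 4.3** (Few matches). *Run an algorithm with at most $q$ strong queries on a random baseline. A uniformly random blue point is matched with probability at most $\frac{32q}{pK}+\frac{3p}{32}$.*

**Theorem 4.4** (Layered lower bound). *Let $p\in(0,\frac12)$, and suppose that (1) holds and $pK\ge144$. Any α-WSO algorithm that distinguishes $\Delta_{\min}\ge1$ from $\Delta_{\min}=a$ on $n$-point subsets of $\mathbb R^d$, with probability at least $\frac23$, makes at least $p^2K/264$ strong queries.*

The random baseline is essential. If $\pi$ were known, we could query each blue point against another point with the same label. At most $2b-1$ blue points have no such partner, and each of them lies in $b$ candidates. So $n+2b^2$ queries would test every planting.

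## 5 EUCLIDEAN MIN-FLUIDITY

### 5.1 Applications

**Corollary 5.1** (Tight bounds). *Fix $p\in(0,\frac12)$, $\alpha\ge1$ and $c\ge1$. For $d_0(p)\le d\le n$, the worst-case strong-query complexities at success probability $\frac23$ are those in Table 1, with constants depending only on $p$. Except for the spanning tree, the column $\alpha>1$ holds for all $2\le d\le n$ once $n\ge n_0(p)$.*

Table 1: Strong-query complexity for $n$ points in $\mathbb R^d$.

| Problem | $\alpha=1$ | $\alpha>1$ |
|---|---|---|
| Closest pair within factor $c$, value or pair | $\Theta(d^2)$ | $\Theta(nd)$ |
| Bipartite closest pair within factor $c$ | $\Theta(d^2)$ | $\Theta(nd)$ |
| Threshold emptiness | $\Theta(d^2)$ | $\Theta(nd)$ |
| Exact minimum spanning tree | $\Theta(d^2)$ | $\Theta(nd)$ |
| Exact recovery of all distances | $\Theta(d^2)$ | $\Theta(nd)$ |

**Corollary 5.2** (Noise dependence). *Let $\alpha=1$, $p\in[\frac13,\frac12)$ and $d_0\le d\le n$. Each problem in Table 1 needs $\Omega(\min\{nd,d^2\gamma^{-2}\})$ strong queries and can be solved with $O(\min\{nd,d^2\gamma^{-2}\log^3(2/\gamma)\})$. Here $d_0$ and the implied constants are absolute.*

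### 5.2 Limitations

The upper bounds use exact arithmetic and exact uncorrupted responses. Theorem 4.4 shows that no fixed distortion can be tolerated in the worst case. However, the aspect ratio of its instances grows with $n$ and as $\alpha\to1$, and we do not determine the complexity under a bounded aspect ratio.

The $O(d^2)$ bound has failure probability polynomially small in $d$. For failure probability $n^{-3}$, the parameter $\kappa$ in Theorem 3.4 grows to order $\log_{d+1}n$. We do not know whether $O(d^2)$ strong queries suffice in polynomial time.

## AI USE STATEMENT

This paper, including its proofs, was produced by Claude. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

A. Anand, A. Gupta, R. Jayaram, E. Lee, and A. Vakilian. Approximating minimum spanning trees in metrics under semi-random corruptions. arXiv:2610.40594, 2026.

Anonymous. On the query complexity of metric optimization under weak-strong oracles. Under review at *ICLR*, 2027.

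D. Barnes, J. Petr, J. Portier, B. Randall Shaw, and A. Sergeev. Reconstructing almost all of a point set in $\mathbb R^d$ from randomly revealed pairwise distances. arXiv:2401.01882, 2024.

M. Bateni, P. Dharangutte, R. Jayaram, and C. Wang. Metric clustering and MST with strong and weak distance oracles. In *COLT*, 2024.

E. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*, 2017.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799, 2024.

I. Diakonikolas, J. Park, and C. Tzamos. ReLU regression with Massart noise. arXiv:2109.04623, 2021.

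Z. Friggstad, M. Jamshidian, and A. Vakilian. $k$-Center under weak and strong distance oracles with an application to minimum sum of radii clustering. arXiv:2611.00461, 2026.

A. Girão, F. Illingworth, L. Michel, E. Powierski, and A. Scott. Reconstructing a point set from a random subset of its pairwise distances. *SIAM Journal on Discrete Mathematics*, 2024.

D. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In *SODA*, 1993.

S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *SODA*, 2024.

C. Kundu, A. Tasissa, and H. Cai. Structured sampling for robust Euclidean distance geometry. arXiv:2412.10664, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

A. Mazumdar and B. Saha. Query complexity of clustering with side information. In *NeurIPS*, 2017.

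P. Pradhan, A. Bhattacharya, and R. Jaiswal. Improved algorithms for clustering with noisy distance oracles. In *AISTATS*, 2026.

K. Quanrud. Quotient sparsification for submodular functions. In *SODA*, 2024.

H. Xu, S. Silwal, and P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, 2024.

## A RELATED WORK

Work on weak and strong distance oracles has concentrated on clustering and approximate spanning trees in general metrics (Bateni et al., 2024; Pradhan et al., 2026; Friggstad et al., 2026; Anand et al., 2026). From Anonymous (2027) we take the minimization problems of Table 1 and the device of hiding a planted pair among false reports, which is Rule 1 of our oracle.

Mazumdar and Saha (2017) recover $k$ clusters from exact same-cluster queries and a random similarity matrix. They show that the matrix reduces the cost from $\Theta(nk)$ to $O(k^2\log n/\mathcal H^2)$, where $\mathcal H$ is the Hellinger distance between the two similarity distributions. They also show that this is optimal up to the logarithm. Their setting corresponds to points at the vertices of a simplex, and Lemma 4.3 follows the idea behind such same-cluster lower bounds. Our lower bound applies to a single yes-or-no question about the minimum distance. Our upper bound covers all point sets and has no $\log n$ factor.

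Robust PCA and robust distance geometry recover low-rank matrices from corrupted entries under incoherence assumptions (Candès et al., 2011; Kundu et al., 2024). For arbitrary point sets, Barnes et al. (2024) recover all but $o(n)$ points from a random set of correct distances. Theorem 3.4 counts the trusted entries needed to recover everything, in the spirit of semi-verified learning (Charikar et al., 2017).

Lemma 3.3 is related to counting bounds for graph cuts, codewords and matroid quotients (Karger, 1993; Khanna et al., 2024; Quanrud, 2024). Those bounds are powers of the rank or of the ground-set size, so a union bound over them costs a logarithm. We avoid this loss by counting only minimal cuts of a random flat. The proof combines an exponential-weights potential (Littlestone and Warmuth, 1994) with double counting in the style of Clarkson and Shor (1989).

## B MATHEMATICAL SETTING AND DEFINITIONS

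**Objectives.** The input is a set of $n$ distinct points in Euclidean $\mathbb R^d$, given by their indices. Closest pair asks for the minimum distance $\Delta_{\min}$, or a pair attaining it, within a factor $c$. The bipartite version considers only pairs across a given partition. Threshold emptiness asks whether $\Delta_{\min}\le\tau$ for a given $\tau>0$.

**Distance access.** The algorithm knows $n,d,p,\alpha$. Weak responses are persistent and free. Strong queries are charged per pair. The corrupted set is independent of the algorithm's coins. Our upper bounds allow the corrupted values to depend on the points, the whole corrupted set and the coins. Our lower bound uses only the oblivious oracle of Section 4.1.

**Trilateration.** For any $y$, the function

$$f_y(z):=\|y-z\|^2-\|z\|^2$$

is affine in $z$. The distances from $y$ to an affine basis of $L$ therefore determine its distances to all of $L$. If $L$ is known up to isometry, at most $d+1$ strong queries determine $L\cup\{y\}$ up to isometry. Whenever the points located so far are correct, we apply an isometry to the input so that they coincide with the algorithm's coordinates.

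## C ADDITIONAL DETAILS FOR EUCLIDEAN RIGIDITY

### C.1 Proofs for Cuts and Flats

*Proof of Lemma 3.2.* Let $E$ be the set of points of $F$ equidistant from $v$ and $y$. It lies in their bisecting hyperplane, so $v\notin\operatorname{aff}E$. Choose a maximal $H$ with $E\subseteq H\subseteq F$ and $v\notin\operatorname{aff}H$. By maximality, $H$ is a flat.

For each $z\in F\setminus H$, maximality gives $v\in\operatorname{aff}(H\cup\{z\})$, and hence $z\in\operatorname{aff}(H\cup\{v\})$. So $\operatorname{aff}F=\operatorname{aff}(H\cup\{v\})$ and $\operatorname{rk}H=\operatorname{rk}F-1$. The cut $F\setminus H$ belongs to $\mathcal C(F,v)$ and avoids $E$. □

*Proof of Lemma 3.3.* For $t>0$, let

$$Z_t(L):=\sum_{F\text{ flat of }L}\rho^{\operatorname{rk}F}t^{|L\setminus F|}.$$

Then $Z_t(\emptyset)=1$, and the term $F=L$ gives $Z_t(L)\ge\rho^r$.

Let $y\notin L$. If $G$ is a flat of $L\cup\{y\}$, then $F:=G\setminus\{y\}$ is a flat of $L$. There are two cases.

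- If $y\in\operatorname{aff}F$, then $G=F\cup\{y\}$, and its term equals that of $F$.
- Otherwise $G$ is $F$ or $F\cup\{y\}$, and its term is that of $F$ multiplied by $t$ or by $\rho$, respectively.

Taking $t=1-\rho$ and $t=\theta$ gives

$$Z_{1-\rho}(L)\le1\ \text{ for all }L,\qquad Z_\theta(L_{i+1})\le(1-\rho u_i)\,Z_\theta(L_i).\tag{2}$$

Thus $\rho^r\le Z_\theta(L_{n+1})\le\exp(-\rho\sum_iu_i)$, which proves (i).

Now write $L=L_i$ and $\mu=\mu_L$. If $C$ is a cut of $F$ and $H=F\setminus C$, then

$$\mu(F)\,\theta^{|C|}=\rho\,\mu(H).\tag{3}$$

If moreover $C\in\mathcal C(F,x_i)$, then $x_i\notin\operatorname{aff}H$, and $H$ determines $F=L\cap\operatorname{aff}(H\cup\{x_i\})$. Summing (3) over these pairs $(F,C)$ proves (ii).

For (iii), fix a flat $H$. Each $z\in L\setminus H$ lies in exactly one flat of rank $\operatorname{rk}H+1$ containing $H$. The corresponding cuts therefore partition $L\setminus H$, and (3) gives

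$$\mathbb E\,W(F)=\rho\,\mathbb E_{H\sim\mu}|L\setminus H|.$$

Since $e^\rho\le\frac1{1-\rho}\le\frac{1-\rho}{\theta}$, Jensen's inequality and (2) give

$$\exp\big(\rho\,\mathbb E|L\setminus H|\big)\le\mathbb E\Big(\frac{1-\rho}{\theta}\Big)^{|L\setminus H|}=\frac{Z_{1-\rho}(L)}{Z_\theta(L)}\le\rho^{-r}.\qquad\square$$

### C.2 Analysis of the Random-Flat Algorithm

Our parameters satisfy $\kappa\ge5$, $\rho\le\frac1{40}$ and $T\ge7r$. Fix a step with new point $y$ and flat $F$, and suppose that all earlier points are correctly located.

Let $\sigma_z=1$ if $\{y,z\}$ is corrupted and $\sigma_z=-1$ otherwise. Put $N(C):=\exp(\lambda\sum_{z\in C}\sigma_z)$ and

$$\Phi^*:=\sum_{C\in\mathcal C(F,y)}|C|\,N(C),\qquad\Psi:=\sum_{C\in\mathcal C(F)}N(C),\qquad M:=\max_{C\in\mathcal C(F)}N(C),$$

with $M=0$ if $F=\emptyset$. These quantities depend on which pairs are corrupted, but not on the values that the adversary reports.

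**Lemma C.1** (One step). *(i) The step makes at most $2r$ strong queries. If $y\in\operatorname{aff}F$, it also makes at most $2\Phi^*(\Psi+T)$.*

*(ii) If the step misplaces $y$, then $M>T$. If in addition $y\in\operatorname{aff}F$, then $\Phi^*M\ge1$.*

*Proof.* An uncorrupted anchor agrees with $y$. In a cut that refutes $v$, an uncorrupted anchor disagrees with $v$. Hence

$$\frac1{S(y,C)}\le N(C)\ \text{ for every cut }C,\qquad S(v,C)\le N(C)\ \text{ if }C\text{ refutes }v.\tag{4}$$

If $y\in\operatorname{aff}F$, then $y$ is always available in Step 2. In that case every guess satisfies $\Phi(v)\le\Phi(y)\le\Phi^*$.

(i) Steps 3 and 5 each make at most $r$ queries in total. Now let $y\in\operatorname{aff}F$, and consider Steps 2–4 without the limit of $r$ queries. By the definition of $\Phi$, the cuts in $\mathcal C(F,v)$ with $S(v,C)\le s$ have total size at most $s\Phi(v)$. By (4), a scan ended by a refuting cut $C$ therefore costs at most $N(C)\Phi^*$.

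All later guesses have the correct distances to $C$, so $C$ never ends another scan. The final scan costs at most $T\Phi^*$. The total cost is thus some $q_0\le\Phi^*(\Psi+T)$. If $q_0\le r$, the actual step costs $q_0$. Otherwise it costs at most $2r<2q_0$.

(ii) Suppose Step 4 accepts $v\ne y$. By Lemma 3.2, some $C\in\mathcal C(F,v)$ refutes $v$. This cut was not scanned, so $T<S(v,C)\le N(C)\le M$. If $y\in\operatorname{aff}F$, then also $\Phi^*\ge\Phi(v)\ge1/S(v,C)\ge1/M$. □

**Lemma C.2** (Moments). *Fix $F$ with $W(F)\le T$, and let $\|\cdot\|_\kappa$ be the $L^\kappa$ norm over the corrupted set. Then*

$$\|\Psi\|_\kappa\le T,\qquad\mathbb EM^\kappa\le T,\qquad\|\Phi^*\|_\kappa\le W(F,y)/\rho.$$

*Proof.* Since $\mathbb E\sigma_z\le-\gamma$, Hoeffding's lemma gives $\mathbb Ee^{\gamma\sigma_z}\le e^{-\gamma^2/2}=e^{-4\rho\kappa}$. By independence and the inequality $e^{-3\rho}\le\theta$,

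$$\|N(C)\|_\kappa\le e^{-4\rho|C|}\le\theta^{|C|}e^{-\rho|C|}.$$

The first and third claims follow from Minkowski's inequality, using $|C|e^{-\rho|C|}\le1/\rho$ for the third. For the second, $\mathbb EM^\kappa\le\sum_C\mathbb EN(C)^\kappa\le W(F)$. □

*Proof of Theorem 3.4.* For each $i$ independently, draw $F_i$ as in Step 1 from the true set $L_i$. This law is invariant under isometries. We may therefore couple the algorithm so that it uses $F_i$ at step $i$, provided it has made no earlier error.

By Lemma 3.3(iii) and Markov's inequality, the event $W(F)\le T$ has probability at least $\frac12$. Conditioning on it at most doubles nonnegative expectations, so Lemma 3.3 gives

$$\Pr[x_i\notin\operatorname{aff}F_i]\le2u_i,\qquad\mathbb E\,\frac{W(F_i,x_i)}\rho\le2u_i,\qquad\sum_iu_i\le\frac T{2\rho}.\tag{5}$$

Define $\Phi^*,\Psi,M$ from $(F_i,x_i)$, and define a cost $q_i$ and an event $\mathcal E_i$ as follows.

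- If $x_i\notin\operatorname{aff}F_i$, let $q_i:=2r$ and $\mathcal E_i:=\{M>T\}$.
- Otherwise, let $q_i:=\min\{2r,\,2\Phi^*(\Psi+T)\}$ and $\mathcal E_i:=\{M>T,\ \Phi^*M\ge1\}$.

If no $\mathcal E_i$ occurs, Lemma C.1 and induction show that the algorithm is correct and makes at most $\sum_iq_i$ strong queries.

*Error probability.* Condition on $F_i$. In the first case, Markov's inequality gives $\Pr[\mathcal E_i\mid F_i]\le T^{1-\kappa}$. In the second, the indicator of $\mathcal E_i$ is at most $\Phi^*M(M/T)^{\kappa-2}$. Hölder's inequality and Lemma C.2 then give

$$\Pr[\mathcal E_i\mid F_i]\le T^{2-\kappa}\,\|\Phi^*\|_\kappa\,(\mathbb EM^\kappa)^{1-1/\kappa}\le T^{3-\kappa}\,\frac{W(F_i,x_i)}\rho.$$

By (5), $T\ge7r$ and $\kappa\le7^{\kappa-4}$,

$$\sum_i\Pr[\mathcal E_i]\le4T^{3-\kappa}\sum_iu_i\le\frac{16\kappa}{\gamma^2}T^{4-\kappa}\le\frac{16}{\gamma^2}r^{4-\kappa}\le\frac\delta2.$$

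*Query count.* In the second case, Cauchy–Schwarz and Lemma C.2 give $\mathbb E[q_i\mid F_i]\le4T\,W(F_i,x_i)/\rho$. By (5),

$$\sum_i\mathbb Eq_i\le(4r+8T)\sum_iu_i\le\frac{5T^2}\rho=:Q.$$

The variable $q_i\in[0,2r]$ depends only on $F_i$ and on the corruption of the pairs $\{x_i,x_j\}$ with $j<i$. The $q_i$ are therefore independent. Since $Q/(6r)\ge r\kappa$, a Chernoff bound gives

$$\Pr\Big[\sum_iq_i>2Q\Big]\le e^{-Q/(6r)}\le r^{-\kappa}\le\frac\delta2.$$

Finally, $2Q$ is the bound in the theorem. □

### C.3 The Polynomial-Time Variant

We use two published results.

**Frame scaling** (Dadush and Ramachandran, 2024, Theorem 2.4, with uniform marginals). Suppose $ms$ vectors span an $s$-dimensional space, and every subfamily $J$ has rank at least $|J|/m$. A deterministic algorithm finds the squares of positive weights such that every weighted vector has leverage score within $\varepsilon$ of $1/m$. Its time is polynomial in the input size and $\log(1/\varepsilon)$.

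**Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\epsilon_z$ be independent uniform signs, let $\phi_z$ be 1-Lipschitz with $\phi_z(0)=0$, and let $G:\mathbb R_+\to\mathbb R_+$ be convex and increasing. For suprema over any bounded set of vectors $u$,

$$\mathbb E\,G\Big(\tfrac12\sup_u\Big|\sum_z\epsilon_z\phi_z(u_z)\Big|\Big)\le\mathbb E\,G\Big(\sup_u\Big|\sum_z\epsilon_zu_z\Big|\Big).$$

Scaling before $\ell_1$ regression is due to Diakonikolas et al. (2021). The projection step below is the one used for $\ell_1$ embeddings by Cohen and Peng (2015).

*Proof of Theorem 3.5.* The algorithm maintains the set $I$ of trilaterated points, with the invariant that $m\operatorname{rk}J-|J|\ge0$ for all $J\subseteq I$. This function of $J$ is submodular, so its zeros are closed under union. Let $A$ be the largest zero, which can be found by submodular minimization.

If $A=\emptyset$, trilaterate the new point $y$ and add it to $I$. Otherwise apply frame scaling to the vectors $(1,z)$, $z\in A$, with $\varepsilon=1/(2m)$. Round the weights up to rationals $c_z$ within a factor $1.1$, which multiplies each leverage score by at most $1.21$. The orthogonal projection $\Pi$ onto

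$$U:=\{(c_zg(z))_{z\in A}:g\text{ affine}\}$$

then has diagonal entries at most $2/m$. By linear programming, find an affine function $f$ on $\operatorname{aff}A$ minimizing

$$\sum_{z\in A}c_z\,\big|f(z)+\|z\|^2-\mathcal{WO}_1(y,z)^2\big|.$$

If $f(v)+\|v\|^2$ has minimum $0$ on $\operatorname{aff}A$, place $y$ at the minimizer. Otherwise trilaterate $y$ and add it to $I$.

*Cost.* Suppose every regression returns $f_y$, so that $f(v)+\|v\|^2=\|y-v\|^2$. Then every point is placed correctly, and $y$ is added to $I$ exactly when $y\notin\operatorname{aff}A$.

This preserves the invariant. Indeed, a violating set $J\cup\{y\}$ would have $|J|=m\operatorname{rk}J$ and $y\in\operatorname{aff}J\subseteq\operatorname{aff}A$. Hence $|I|\le mr$, which gives both query bounds. Storing points by their coordinates in an affine basis, together with its Gram matrix, keeps all numbers rational and of polynomial length.

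*Correctness.* Along an error-free run, $A$ and the weights depend only on the true distances. It therefore suffices to bound the failure probability of one regression with these fixed.

Replacing $f_y$ by $f_y+g$ increases the objective by at least $-\sum_z\sigma_zc_z|g(z)|$. Since $\mathbb E\sigma_z\le-\gamma$, the function $f_y$ is the unique minimizer whenever

$$X:=\sup_{u\in U,\ \|u\|_1=1}\Big|\sum_z(\sigma_z-\mathbb E\sigma_z)|u_z|\Big|<\gamma.$$

Symmetrize with an independent copy $\sigma'$, and apply contraction with $\phi_z(t)=(\sigma_z-\sigma'_z)|t|/2$. For $u\in U$ we have $\langle\epsilon,u\rangle=\langle\Pi\epsilon,u\rangle$. So for $\beta>0$,

$$\mathbb Ee^{\beta X}\le\mathbb Ee^{4\beta\sup_u|\langle\epsilon,u\rangle|}\le\mathbb Ee^{4\beta\|\Pi\epsilon\|_\infty}\le2n\,e^{16\beta^2/m}.$$

The last step uses that row $z$ of $\Pi$ has squared norm $\Pi_{zz}\le2/m$. Taking $\beta=m\gamma/32$ gives $\Pr[X\ge\gamma]\le2ne^{-m\gamma^2/64}\le\delta/n$. A union bound over the $n$ steps completes the proof. □

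## D ADDITIONAL DETAILS FOR LOWER BOUNDS

### D.1 Proofs for the Layered Family

We give the algorithm the entire table $w$ of weak responses in advance.

*Proof of Lemma 4.2.* For $\alpha>1$ the two laws are equal. For $\alpha=1$, each differing pair contributes Kullback–Leibler divergence $\gamma\ln\frac{1-p}p\le\gamma^2/p$. By Pinsker's inequality and (1), the total variation distance is at most $\gamma\sqrt{(k-1)/p}\le p/32$. □

*Proof of Lemma 4.3.* Put $t:=pb/16$. There are $kb$ blue points, so a uniformly random one lies in at most $2q/(kb)$ strong queries on average. It lies in more than $t$ of them with probability at most $32q/(pK)$. It remains to show that a fixed blue point $x$ is matched within its first $\lfloor t\rfloor$ queries with probability at most $3p/32$.

Condition on all other labels. Then $\pi(x)$ is uniform on $b$ values. Consider an auxiliary run, with the same coins, in which both oracles treat $x$ as having a label that no other point has. This run need not come from a point set in $\mathbb R^d$, and we stop it after $q$ queries. Its law does not depend on $\pi(x)$.

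For each value of $\pi(x)$, the real and auxiliary labelings differ in status on at most $k-1$ pairs, all of them cross-layer. By Lemma 4.2, we can couple their weak tables to agree except with probability $p/32$. This coupling leaves the auxiliary run independent of $\pi(x)$.

The first $\lfloor t\rfloor$ auxiliary queries involving $x$ compare it with at most $t$ labels. These include $\pi(x)$ with probability at most $t/b=p/16$. If they do not, and the tables agree, then the real run coincides with the auxiliary run through those queries, and none of them matches $x$. □

*Proof of Theorem 4.4.* Draw a baseline $\pi$, its weak table $w$, and the algorithm's coins. Let $\mathcal N$ be the event that the algorithm answers "$\Delta_{\min}\ge1$", so $\Pr[\mathcal N]\ge\frac23$. For each candidate $e$, let $Y_e$ indicate that $w$ reports the short value on $e$. The $Y_e$ are independent Bernoulli$(p)$ variables, independent of $\pi$. Let $\bar Y$ be their average.

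Independently draw a uniform candidate $e=(x,x')$. Since $\mathbb E|\bar Y-p|\le\sqrt{p/K}\le p/12$,

$$\Pr[\mathcal N,\ Y_e=1]=\mathbb E[\mathbf 1_{\mathcal N}\bar Y]\ge\frac{2p}3-\frac p{12}.\tag{6}$$

We now construct a second run, on $\pi^e$, with the same coins. Its table $w^e$ copies $w$ except on cross-layer pairs, where it follows Rule 2 for $\pi^e$. Relabeling $x$ changes the status of at most $2(k-1)$ cross-layer pairs. By Lemma 4.2, we can couple the cross-layer responses, independently of the candidate responses, so that $\Pr[w^e\ne w]\le p/32$.

Conditioned on $\pi$, $e$ and $Y_e=1$, the table $w^e$ has exactly the law of our weak oracle on $\pi^e$. The second run then answers "$\Delta_{\min}\ge1$" with probability at most $\frac13$. Let $\mathcal D$ be the event that the two runs give different answers. We obtain $\Pr[\mathcal N,\ Y_e=1]\le p/3+\Pr[\mathcal D]$, and so (6) gives

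$$\Pr[\mathcal D]\ge p/4.$$

If $\mathcal D$ occurs, then one of the following holds.

1. The tables differ. This has probability at most $p/32$.
2. The baseline run matches $x$. Lemma 4.3 bounds the probability of this.
3. The baseline run queries $\{x,z\}$ with $\pi(z)=\pi(x')$. Such a $z$ is red, so the query determines both $x$ and $x'$. Since $e$ is independent of the baseline run, this has probability at most $q/K$.

Adding these bounds,

$$\frac p4\le\frac p{32}+\frac{32q}{pK}+\frac{3p}{32}+\frac qK\le\frac p8+\frac{33q}{pK}.$$

Hence $q\ge p^2K/264$. □

### D.2 Lower Bound Applications

*Proof of Corollary 5.1.* The upper bounds follow from trilateration and Theorem 3.4, since both recover all distances.

For the lower bounds, take $a<1/(2c^2)$. Each problem then decides the question in Theorem 4.4.

- A $c$-approximate value of $\Delta_{\min}$ decides it directly, as does recovery of all distances or threshold emptiness with $\tau=\frac12$.
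- On a planted instance, a $c$-approximate pair must be the planted pair, so one further strong query decides it. The same holds for the bipartite problem with the blue points on one side.
- Every minimum spanning tree of a planted instance contains the planted pair. A tree contains fewer than $2bk=2K/b$ candidates, and we can query them all. This is at most half the bound of Theorem 4.4 once $b\ge1056/p^2$.

Note that $b\ge d/4$ and $2b\le n$. For $\alpha>1$, take $k=\lfloor n/(2b)\rfloor$, which gives $K\ge nb/4\ge nd/16$. For $\alpha=1$, take $k=1$, which gives $K\ge d^2/16$. In both cases (1) holds, and the size assumptions ensure $pK\ge144$. □

*Proof of Corollary 5.2.* Use the same reductions with

$$k=\min\Big\{\Big\lfloor\frac n{2b}\Big\rfloor,\ 1+\Big\lfloor\frac{p^3}{(32\gamma)^2}\Big\rfloor\Big\}.$$

Then (1) holds, and $p\ge\frac13$ gives $K=\Omega(\min\{nd,d^2\gamma^{-2}\})$. For the upper bound, use the cheaper of trilateration and Theorem 3.4 with $\delta=\frac13$, for which $\kappa=O(\log(2/\gamma))$. □
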